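# Black-box Iterative Machine Teaching with Arbitrary Feature Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study how to teach a gradient learner whose representation is entirely unknown. The teacher does not know the learner's feature map, loss, learning rate or parameters. It can show weighted examples from a pool, and it observes only predicted labels. If the learner's $s$-dimensional features separate the target labels with margin $\gamma$, we prove that $O(s^2\log^2(s/\gamma))$ training examples suffice, for every feature map and every pool size. For pools of $O(s)$ items, $O(s^2\log(s/\gamma))$ examples and queries suffice in total. We prove that this total is optimal for randomized teachers once $\gamma$ is polynomially small in $s$. Even unlimited queries can reduce the number of examples by at most a factor $O(\log s)$.

## 1 Introduction

Machine teaching asks how few examples are needed to bring a learner to a target concept (Zhu, 2015). In iterative teaching (Liu et al., 2017), the learner takes one gradient step per example, and a teacher who sees its parameters can make it converge exponentially fast.

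Liu et al. (2018) set the goal of doing this for a black-box learner. Their learner perceives an example $x$ as $\mathcal G(x)$ for an unknown map $\mathcal G$, and their teacher uses exams to maintain a virtual copy of the learner. The analysis takes $\mathcal G$ to be linear, and the rate depends on its spectrum. When exams return only labels, the teacher must also synthesize queries and know the norm of the learner's model. They leave open how to relax the conditions on $\mathcal G$, and how to handle one-bit feedback in a rescalable pool.

We remove all structure from $\mathcal G$. The teacher's own features then say nothing about the learner, and the effect of a lesson on other items is unknown. One strategy still works: show a perceptron an example that it gets wrong. This takes up to $1/\gamma^2$ lessons (Novikoff, 1962), which to our knowledge is the best existing guarantee for such a teacher.

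We propose a *probing teacher* whose dependence on $1/\gamma$ is polylogarithmic. It measures the angle between two hidden feature vectors by balancing a lesson on one against a lesson on the other. It then runs a cutting-plane method that needs angles among only $O(s)$ items at a time.

We also prove that the quadratic dependence on $s$ is necessary, although an omniscient teacher needs only $O(s)$ lessons. On a pool of $s$ items, the cost of teaching is therefore of the same order as the number of bits in the learner's Gram matrix at precision $\gamma$.

## 2 Related Work

Later work on iterative teaching includes label synthesis (Liu et al., 2021), data hallucination (Qiu et al., 2023) and nonparametric teaching (Zhang et al., 2023). Its guarantees use the learner's parameters or real-valued function. Kumar et al. (2021) teach perceptrons with a known kernel. Dasgupta et al. (2019) and Cicalese et al. (2020) are closest in spirit, since their teachers see only the predictions of a learner with an unknown hypothesis class. Their learner refits all the examples received so far, whereas ours takes a single gradient step. Bei et al. (2015) solve linear programs with unknown constraints, but may propose any point in known coordinates.

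Our algorithm builds on cutting-plane learning (Maass & Turán, 1994; Bertsimas & Vempala, 2004), the Bayes point (Herbrich et al., 2001), Vaidya's (1996) idea of discarding unimportant constraints, and recovery of linear classifiers by line search (Lowd & Meek, 2005).

Related lower bounds concern determinants under halfspace queries (Rademacher & Vempala, 2008), matrix–vector products (Braverman et al., 2020; Dereziński et al., 2026) and exact function values (Kerger, 2026; Dorn et al., 2026). Our auxiliary Lemma 7 follows the idea of Braverman et al. that a linear-system solver would know too much about the least eigenvalue.

## 3 Iterative Teaching with an Unknown Representation

**Teacher.** The teacher holds a pool $x_1,\dots,x_n$ with target labels $y_i\in\{\pm1\}$. It succeeds when the learner predicts all these labels correctly.

**Learner.** The learner holds $w\in\mathbb R^s$. It predicts $+1$ if $\langle w,\mathcal G(x)\rangle>0$, and $-1$ otherwise. It has a margin loss $\ell$ and a learning rate $\eta$, and we write $\psi=-\eta\ell'$.

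**Representation.** The map $\mathcal G$ is arbitrary, provided that it can express the target. With $a_i=y_i\mathcal G(x_i)$, we assume that some unit vector $w^*$ satisfies
$$\|a_i\|\le1,\qquad \langle w^*,a_i\rangle\ge\gamma\qquad\text{for all }i.\tag{1}$$

**Interaction.** A *query* returns the predicted label of one pool item. A *lesson* consists of an item $x_i$, a label $y\in\{\pm1\}$ and a weight $c>0$. It causes the update
$$w\leftarrow w+c\,\psi\big(y\langle w,\mathcal G(x_i)\rangle\big)\,y\,\mathcal G(x_i)+\xi,$$
where $\xi$ models forgetting. As in Liu et al. (2018), the teacher may use either label. Weights take the place of rescaling; see Section 6.

We consider two scenarios, each with a parameter $B\ge1$.

**Fresh learner.** Here $w^0=0$, $\xi=0$ and $0<\psi(0)\le B$. Moreover, $|\psi(z)/\psi(0)-1|\le B|z|$ for $|z|\le1/B$.

**Pretrained, forgetful learner.** Here $w^0$ and every $\xi$ are adversarial, with norm at most $B$. We have $1/B\le\psi(z)\le B$ for $z\le0$. Moreover, $|\psi(z)-\psi_\infty|\le B/|z|$ for $z<0$ and some constant $\psi_\infty$.

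The teacher knows the scenario and the bounds $s,\gamma,B$. It does not know $\mathcal G$, $w^*$, $\psi$ or $w$.

## 4 The Probing Teaching Algorithm

### 4.1 General Algorithm

The teacher keeps a coefficient vector $\alpha\in\mathbb R^n$, initially zero. A *move* changes one coordinate of $\alpha$. The first lemma shows that the learner can be made to follow these moves.

**Lemma 1.** *Fix $\tau,\delta\in(0,1)$. Suppose the teacher makes at most $P$ moves and keeps $\|\alpha\|_1\le1/\tau$. With at most three lessons and three queries per move, it can maintain*
$$\Big\|\,w/\Lambda-\sum_i\alpha_ia_i\Big\|\le\tau\tag{2}$$
*for a fixed unknown $\Lambda>0$. For a fresh learner this is deterministic, with weights at most $1$. For a pretrained learner it holds with probability at least $1-\delta$, with weights polynomial in $BP/(\tau\gamma\delta)$.*

**Measuring the hidden geometry.** Let $r_{ji}=\langle a_j,a_i\rangle/\|a_j\|^2$. At $\alpha=e_i-te_j$, the learner's answer on $x_j$ changes when $t$ passes $r_{ji}$, up to the error in (2).

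**Lemma 2.** *Let $\tau\le\gamma/2$. Starting and ending at $\alpha=0$, the teacher can measure $r_{ji}$ to within $2\tau/\gamma^2$ with $O(\log(1/\tau))$ moves and queries.*

**Recovering a virtual feature map.** The teacher assigns virtual features $\hat a_i$ to the items it has measured, and keeps a small working set $W$. Throughout, $g$ is a standard Gaussian vector in $\mathbb R^s$, and
$$\mu(W)=\Pr[\langle a_i,g\rangle>0\ \ \forall i\in W],\qquad \hat\mu(W)=\Pr[\langle \hat a_i,g\rangle>0\ \ \forall i\in W].$$

> **Algorithm 1: The probing teacher**
>
> Set $\Gamma=10^6s/\gamma$, $\tau=\Gamma^{-25}$ and $W=\emptyset$. Repeat:
>
> 1. Compute $v=\mathbb E[g\mid\langle\hat a_i,g\rangle>0\ \forall i\in W]$. Write $v=\sum_{i\in W}\alpha_i\hat a_i$ with $\alpha_i\ge0$.
> 2. Move to $\alpha$ and query the pool. Stop if there is no mistake. Otherwise let $j$ be a misclassified item.
> 3. Move back to $0$. Measure $r_{ij}$ and $r_{ji}$ for all $i\in W$, reusing stored measurements. Add $j$ to $W$.
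> 4. For all items ever added, choose $\hat a_i\in\mathbb R^s$ with $\gamma\le\|\hat a_i\|\le1$ whose ratios match every stored measurement to within $2\tau/\gamma^2$.
> 5. If $|W|>20s$, delete the item $i$ that minimizes $\hat\mu(W\setminus i)$.

Step 4 is feasible because the true features satisfy its requirements. Steps 1 and 5 rest on the following lemma.

**Lemma 3.** *Let $(a_i)_{i\in W}$ be nonzero vectors in $\mathbb R^s$ with $\mu(W)>0$. The mean of $g$ conditioned on their cone $\{z:\langle a_i,z\rangle>0\ \forall i\}$ has norm at most $\sqrt s$ and is a nonnegative combination of the $a_i$. If $|W|\ge20s$, some $i\in W$ satisfies $\mu(W\setminus i)\le1.1\,\mu(W)$.*

### 4.2 Least Square, Logistic Regression and SVM Learners

The square loss has $\psi(z)=\eta(1-z)$ and fits the fresh scenario. The logistic loss has $\psi(z)=\eta/(1+e^z)$, and the hinge loss has $\psi(z)=\eta\mathbf 1[z<1]$. These two fit both scenarios. The perceptron fits the second. Within a scenario, the same teacher works for all of them.

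## 5 Theoretical Results

The *teaching complexity* is the worst-case number of lessons, and the *total complexity* also counts queries. We do not count the teacher's computation. Table 1 summarizes the results, and the proofs are in the Appendix.

| Pool size | Complexity | Upper bound | Lower bound |
|---|---|---|---|
| $O(s)$ | total | $O(s^2\log\frac1\gamma)$ | $\Omega(s^2\log\frac1\gamma)$ |
| $O(s)$ | teaching | $O(s^2\log\frac1\gamma)$ | $\Omega(s^2\log\frac1\gamma/\log s)$ |
| arbitrary | teaching | $O(s^2\log^2\frac1\gamma)$ | $\Omega(s^2\log\frac1\gamma/\log s)$ |

*Table 1: Black-box teaching with one-bit feedback, for $\gamma\le s^{-C}$ and an absolute constant $C$.*

### 5.1 Teaching with Any Feature Map

**Theorem 1.** *Let $L=\log(5s/\gamma)$. For every $\mathcal G$ satisfying (1), the probing teacher succeeds with*
$$T=O\big(s^2L+\min\{n^2,s^2L\}\cdot L\big)$$
*lessons and $O(T+nsL)$ queries. Success is certain for a fresh learner, and has probability at least $1-\delta$ for a pretrained, forgetful learner.*

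For nonlinear $\mathcal G$, the learner has no parameter vector in the teacher's space. We therefore express exponential convergence through the classification error.

**Corollary 1.** *Let $(x,y)$ be random, with $\|\mathcal G(x)\|\le1$. Suppose that a unit vector $w^*$ and a known $A\ge1$ satisfy $\Pr[y\langle w^*,\mathcal G(x)\rangle<t]\le At$ for all $t>0$. Using an i.i.d. pool, the teacher brings the learner to error at most $\epsilon$ with*
$$O\Big(s^2\log^2\frac{2sA}{\epsilon\delta}\Big)$$
*lessons, with probability at least $1-3\delta$.*

### 5.2 Optimality of the Probing Teacher

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge C$, $\gamma\le s^{-C}$ and $n=2\lfloor s/2\rfloor$. Let the pool be the standard basis of $\mathbb R^n$, with all labels $+1$. Let the learner be a fresh hinge-loss learner with $\eta=1$.*

*Suppose a randomized teacher, who knows all this, uses at most $T$ lessons and $Q$ queries. If it succeeds with probability at least $1/2$ for every injective linear $\mathcal G$ satisfying (1), then*
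$$T+Q\ge c\,s^2\log\frac1\gamma\qquad\text{and}\qquad T\ge c\,\frac{s^2\log(1/\gamma)}{\log s}.$$

**Why the cost is quadratic.** We hide a linear system at a tiny scale in the Gram matrix and cover it with larger noise. Solving the system requires $\Omega(s^2)$ linear measurements. A predicted label depends on the hidden system only when the teacher has nearly cancelled the noise, and each new cancellation costs $\Omega(\log\frac1\gamma)$ bits.

To bound the lessons alone, we show that examining the whole pool after every lesson yields only $O((T+s^2)\log s)$ bits in total.

The hard maps are linear. Thus, in the worst case, arbitrary feature maps require only logarithmic factors more lessons than linear maps of the same dimension and margin.

## 6 Discussions and Extensions

**Weights and rescaling.** Suppose $\mathcal G(cx)=c\,\mathcal G(x)$ for $c>0$, as for linear maps and bias-free ReLU networks. An unweighted lesson on $cx_i$ then acts like a lesson of weight $c$, except that the argument of $\psi$ is multiplied by $c$. For a fresh learner $c\le1$, so the proof of Lemma 1 is unchanged. Theorem 1 therefore holds for fresh learners in the rescalable pool of Liu et al. (2018). The proof of Theorem 2 also applies there.

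**One bit against a real number.** On the pool of Theorem 2, real-valued predictions allow success with $2n$ lessons. The first $n$ light lessons reveal the Gram matrix, and $n$ more place the learner. One-bit feedback thus costs a factor $\Omega(s\log\frac1\gamma/\log s)$ in lessons.

**The total complexity must grow with the pool.** Let all labels be $+1$. Let all features equal $(1,0)$, except for one uniformly random item with feature $(-1,1)/\sqrt2$. A fresh learner makes a mistake unless that item is taught. Until the item is touched, the interaction does not depend on its index, so the success probability is at most $(T+Q)/n$. For arbitrary $\mathcal G$, the lessons can be polylogarithmic in $1/\epsilon$, but the total cannot.

**A pretrained learner needs heavy lessons.** Take $a_{1,2}=(\gamma,\pm\sqrt{1-\gamma^2})$ and $w^0=(-1,0)$. With hinge or logistic loss, a lesson of weight $c$ changes $w_1$ by at most $c\eta\gamma$. Even an omniscient teacher needs total weight $1/(\eta\gamma)$.

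## 7 Conclusions and Open Problems

A teacher needs no relation between its representation and the learner's to obtain exponential savings in lessons. Predicted labels suffice, at a cost that is quadratic in the learner's dimension.

**Large pools.** For pools much larger than $s$, our bounds on lessons differ by a factor $\log s\cdot\log\frac1\gamma$.

**Known smooth losses.** Theorem 2 concerns the hinge loss, and hence any teacher that must work without knowing the loss. A known smooth loss might allow fewer lessons.

**Weaker control.** We use flipped labels and a constant learning rate. We do not know whether $\mathrm{poly}(s,\log\frac1\gamma)$ lessons suffice with only correct labels, or with unpredictable learning rates.

# Appendix

## A Details of the Proofs

Logarithms are natural. Unmarked norms are Euclidean or operator norms.

### A.1 Steering and Measuring

**Proof of Lemma 1.** Consider a move that adds $t$ to $\alpha_i$, so $|t|\le2/\tau$. We argue by induction on the moves.

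*Fresh learner.* Put $\lambda=\tau^3/(4PB^2)$ and $\Lambda=\lambda\psi(0)$. Teach $x_i$ with label $\operatorname{sign}(t)y_i$ and weight $\lambda|t|\le1$. This adds $t\,a_i\,\psi(z)/\psi(0)$ to $w/\Lambda$, where
$$|z|\le\|w\|\le2\lambda B/\tau\le1/B.$$
The new error is at most $|t|B|z|\le4\lambda B^2/\tau^2=\tau/P$.

*Pretrained learner.* Put
$$Z=\frac{24B^4(P+1)}{\tau^2\gamma^2},\quad c_0=\frac{2(Z+B)BP}{\delta\gamma^2},\quad \lambda=\frac{2B^2(P+1)(c_0+3)}{\tau},\quad c_1=\frac{4B^2\lambda}{\tau\gamma^2},$$
and let $\Lambda=\lambda\psi_\infty\in[\lambda/B,\lambda B]$. Give three lessons on $x_i$. Before each one, query $x_i$ and use the label opposite to the prediction. With $f=\langle w,\mathcal G(x_i)\rangle$, the argument of $\psi$ is then $-|f|$.

The first weight is uniform on $(0,c_0]$. Before forgetting, the new value of $f$ is uniform on an interval of length at least $c_0\gamma^2/B$. Hence $|f|\ge Z$ afterwards, except with probability $\delta/P$.

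The second weight is $c_1$. Call its label $y'$. Before this lesson $|f|\le2\lambda B/\tau$, and the gradient step moves $f$ by at least $c_1\gamma^2/B=4\lambda B/\tau$. So $f$ changes sign, and afterwards $|f|\ge2\lambda B/\tau-B\ge Z$.

The third lesson therefore has label $-y'$. Give it weight $c_1-y'y_i\lambda t\in[c_1/2,2c_1]$. If $\psi$ were equal to $\psi_\infty$, the last two gradient steps would add exactly $\Lambda ta_i$.

The total error of the move is at most
$$c_0B+3B+3c_1B/Z\le\Lambda\tau/(P+1).$$
The same bound covers $\|w^0\|$. Summing the errors and the failure probabilities proves the lemma. ∎

**Proof of Lemma 2.** By (1), $\|a_j\|\ge\gamma$ and $|r_{ji}|\le1/\gamma$. At $\alpha=e_i-te_j$, equation (2) gives
$$\big|\langle w,a_j\rangle/\Lambda-\|a_j\|^2(r_{ji}-t)\big|\le\tau.$$
A correct answer on $x_j$ implies $r_{ji}\ge t-\tau/\gamma^2$. A wrong answer implies $r_{ji}\le t+\tau/\gamma^2$. Bisect $[-1/\gamma,1/\gamma]$ down to length $\tau$, using one move per step. Throughout, $r_{ji}$ stays within $\tau/\gamma^2$ of the current interval. ∎

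### A.2 Gaussian Measure of Cones

**Proof of Lemma 3.** Let $u_i=a_i/\|a_i\|$, and let $\bar v$ be the conditional mean. The length and direction of $g$ are independent, so $\|\bar v\|^2\le\mathbb E\|g\|^2=s$.

The Gaussian density satisfies $z\varphi(z)=-\nabla\varphi(z)$. By the divergence theorem, $\bar v=\sum_i\beta_iu_i$, where $\beta_i$ is the integral of $\varphi$ over the facet with normal $u_i$, divided by $\mu(W)$. Each facet is counted once, and the remaining coefficients are zero. This proves the first claim.

For the second claim, we may assume that no constraint is redundant. Let $m_i=\langle u_i,\bar v\rangle>0$. Since $\sum_i\beta_im_i=\|\bar v\|^2\le s$, some $i$ has $\beta_im_i\le1/20$.

Restrict the Gaussian measure to the cone of $W\setminus i$ and divide it by $\mu(W)$. Let $h$ be the resulting density of $\langle u_i,g\rangle$. It is log-concave, being a marginal of a log-concave function, and
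$$h(0)=\beta_i,\qquad\int_0^\infty h=1,\qquad\int_0^\infty t\,h(t)\,dt=m_i.$$
By Markov's inequality, some $t_0\in(0,2m_i]$ has $h(t_0)\ge1/(4m_i)\ge e\,h(0)$. Log-concavity then gives $h(t)\le h(0)e^{t/t_0}$ for $t<0$. Therefore
$$\frac{\mu(W\setminus i)}{\mu(W)}=1+\int_{-\infty}^0h\le1+2\beta_im_i\le1.1.\qquad∎$$

**Lemma 4.** *Let $u_i,u_i'$ be unit vectors with $\|u_i-u_i'\|\le1/\Gamma$ and $\langle w^*,u_i'\rangle\ge\gamma/2$. Then*
$$\Pr[\langle u_i',g\rangle>1/\Gamma\ \ \forall i]\ge0.99\,\Pr[\langle u_i,g\rangle>0\ \ \forall i].$$

**Proof.** Intersect the cone on the right with the ball of radius $20\sqrt s$. This retains at least $399/400$ of its measure. Translate the intersection by $bw^*$, where $b=42\sqrt s/(\gamma\Gamma)$. Every translated point $z$ has
$$\langle u_i',z\rangle>-20\sqrt s/\Gamma+b\gamma/2\ge1/\Gamma.$$
The translation multiplies the density by at least $\exp(-20b\sqrt s-b^2/2)\ge0.999$. ∎

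### A.3 The Upper Bound

**Proof of Theorem 1.** Let $R=\lceil11s\log(5/\gamma)\rceil\le\Gamma$. Apply Lemma 1 with a bound $P=O(sRL)$ on the number of moves in $R$ rounds, and assume that (2) holds. We show that the first $R$ rounds cannot all find a mistake.

*Step 1: accuracy of the virtual features.* Let $u_i,\hat u_i$ be the normalized true and virtual features, with cosines $\rho_{ij},\hat\rho_{ij}$. Let $\hat r_{ji}$ be the virtual ratios, and put $\kappa_i=\|a_i\|/\|\hat a_i\|\in[\gamma,1/\gamma]$.

For a measured pair, $|r_{ji}-\hat r_{ji}|\le4\tau/\gamma^2$. Since $\rho_{ij}^2=r_{ij}r_{ji}$, we get
$$|\rho_{ij}^2-\hat\rho_{ij}^2|\le8\tau/\gamma^3\le\Gamma^{-22}.$$
If the two cosines have opposite signs, each has size at most $4\tau/\gamma^3$. In either case $|\rho_{ij}-\hat\rho_{ij}|\le\Gamma^{-11}$. The identity
$$r_{ji}-\hat r_{ji}=\frac{\|\hat a_i\|}{\|a_j\|}\,(\rho_{ij}\kappa_i-\hat\rho_{ij}\kappa_j)$$
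then gives
$$|\rho_{ij}|\,|\kappa_i-\kappa_j|\le\Gamma^{-10}.\tag{3}$$

All pairs in $W$ have been measured. Let $H,\hat H$ be the two cosine matrices on $W$, and write $\|\cdot\|_*$ for the nuclear norm. The Procrustes formula and the Powers–Størmer inequality (the last step below) give
$$\min_{O\text{ orthogonal}}\sum_{i\in W}\|O\hat u_i-u_i\|^2=\operatorname{tr}(H+\hat H)-2\|H^{1/2}\hat H^{1/2}\|_*\le\|H^{1/2}-\hat H^{1/2}\|_F^2\le\|H-\hat H\|_*.$$
The last quantity is at most $|W|^2\Gamma^{-11}\le\Gamma^{-8}$. Rotating the virtual features changes neither $\alpha$ nor $\hat\mu$. Whenever they are used, we may thus assume that $\|\hat u_i-u_i\|\le\Gamma^{-4}$ on $W$.

It follows that $\langle w^*,\hat u_i\rangle\ge\gamma/2$. By Lemma 4, each of $\mu$ and $\hat\mu$ is at least $0.99$ times the other on every subset of $W$. By Lemma 3, the algorithm can write $v=\sum_if_i\hat u_i$ with $f_i=\alpha_i\|\hat a_i\|\ge0$. Taking the inner product with $w^*$ gives $\|f\|_1\le2\sqrt s/\gamma\le\Gamma$. In particular $\|\alpha\|_1\le1/\tau$, as Lemma 1 requires.

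*Step 2: at least half the rounds are good.* The relative lengths of nearly orthogonal features cannot be measured, so we track which lengths are linked. Form a graph on the items added so far, joining each measured pair with $|\rho_{ij}|\ge\Gamma^{-5}$. By (3), the values $\kappa_i$ in one component differ by at most $R\Gamma^{-5}\le\Gamma^{-4}$.

Call a round with mistake $j$ *good* if all $i\in W$ with $|\rho_{ij}|\ge\Gamma^{-5}$ lie in one component at the start of the round. A good round increases the number of components by at most one. Any other round decreases it by at least one. Hence at least half the rounds are good.

*Step 3: a good round shrinks the cone.* In a good round, some $\kappa\in[\gamma,1/\gamma]$ satisfies $|\rho_{ij}||\kappa_i-\kappa|\le\Gamma^{-4}$ for all $i\in W$. The mistake and (2) imply $\sum_if_i\kappa_i\rho_{ij}\le\tau$. Therefore
$$\langle u_j,v\rangle\le\sum_if_i\rho_{ij}+\Gamma^{-3}\le\frac{\tau+\Gamma^{-3}}{\gamma}+\Gamma^{-3}\le\frac1\Gamma.$$

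By Grünbaum's inequality, a halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Lovász & Vempala, 2007). Apply it to the Gaussian conditioned on the virtual cone. Together with Lemma 4, it gives
$$0.99\,\mu(W\cup j)\le\Pr\big[\langle\hat u_i,g\rangle>0\ \forall i\in W,\ \langle u_j,g\rangle>1/\Gamma\big]\le(1-1/e)\,\hat\mu(W).$$
Hence $\mu(W\cup j)\le0.65\,\mu(W)$.

*Step 4: counting.* Adding an item never increases $\mu$. By Lemma 3, a deletion multiplies $\mu$ by at most $1.1/0.99^2\le1.13$. After $R$ mistakes we would have
$$\mu(W)\le(0.65\cdot1.13^2)^{R/2}<e^{-R/11}\le(\gamma/5)^s.$$
However, the true cone contains every direction within $\gamma/2$ of $w^*$. At most $(5/\gamma)^s$ such caps cover the sphere, so $\mu(W)\ge(\gamma/5)^s$. This is a contradiction.

Each round uses $O(s)$ moves and $n$ queries outside the measurements. There are at most $\min\{n^2,40sR\}$ measurements, each costing $O(L)$ moves and queries. The bounds follow. ∎

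**Proof of Corollary 1.** The learner's classifiers have VC dimension at most $s$. Take $n=O\big((s\log\frac2\epsilon+\log\frac2\delta)/\epsilon\big)$. With probability $1-\delta$, every such classifier that is correct on the pool has error at most $\epsilon$ (Blumer et al., 1989). By a union bound, (1) holds for $\gamma=\delta/(An)$ with probability $1-\delta$. Apply Theorem 1. ∎

### A.4 The Hard Distribution

Let $n=2m$, with $m\ge100$ and $\gamma\le n^{-200}$. Let $S$ be uniform on
$$\Delta=\{S\in\mathbb R^{m\times m}:S\succeq0,\ \operatorname{tr}S=1\},$$
which has dimension $N=m(m+1)/2-1$. For $0\le t\le1/m$, the subset where $S\succeq tI$ is $tI+(1-mt)\Delta$. Hence
$$\Pr[\lambda_{\min}(S)\le t]\le Nmt.\tag{4}$$

Define an $m\times m$ matrix $J$ by
$$(Jz)_1=m^{-11}z_1-\sum_{j\ge2}z_j,\qquad (Jz)_j=z_j\quad(j\ge2).$$
Then $\|J\|\le m$ and $\|J^{-1}\|\le m^{12}$. Put $F=\gamma m^{-2}JSJ^\top$, so that $\|F\|\le\gamma$.

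Let $U,V$ be symmetric matrices whose entries on and above the diagonal are independent $\mathcal N(0,\sigma^2)$ variables, independent of $S$, with $\sigma=\gamma^{2/3}$. Set
$$K=\begin{pmatrix}I+U+2V+F&-I-U+F\\-I-U+F&I+U-2V+F\end{pmatrix}.$$

Call the draw *regular* if $\lambda_{\min}(S)\ge m^{-4}$ and $\|U\|,\|V\|\le\nu:=m^2\sigma$. By (4) and Markov's inequality for the squared Frobenius norms, this has probability at least $1-2/m$.

For $\alpha=(\alpha^+,\alpha^-)$, write $p=\alpha^+-\alpha^-$ and $q=\alpha^++\alpha^-$. Then
$$K\alpha=(z+r,\ z-r),\qquad r=(I+U)p+Vq,\qquad z=Vp+Fq.\tag{5}$$

**Lemma 5.** *For a regular draw, $K/2$ is the Gram matrix of linearly independent vectors satisfying (1).*

**Proof.** We have $F\succeq\gamma m^{-30}I$, $\nu\le1/4$ and $4\nu^2\le\gamma m^{-30}/2$. By (5),
$$\alpha^\top K\alpha\ge\tfrac34\|p\|^2-2\nu\|p\|\|q\|+\gamma m^{-30}\|q\|^2\ge\gamma m^{-30}\|\alpha\|^2.$$
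The diagonal entries of $K/2$ are at most $1$. So $K/2$ is the Gram matrix of independent vectors $a_l$ in the unit ball. The vector $w$ in their span with $\langle w,a_l\rangle=1$ for all $l$ has
$$\|w\|^2=2\,\mathbf 1^\top K^{-1}\mathbf 1\le4m^{31}/\gamma\le\gamma^{-2}.$$
Normalizing $w$ gives (1). ∎

Let $\Pi$ be the projection that deletes the first coordinate.

**Lemma 6.** *If the draw is regular and $K\alpha>0$ entrywise, then $q\ne0$, and $x=J^\top q/\|J^\top q\|$ satisfies $\|\Pi Sx\|\le m^{-10}$.*

**Proof.** By (5), $z_j>|r_j|$ for all $j$. Thus
$$\|p\|\le2\|z\|+2\nu\|q\|\le2\nu\|p\|+4\nu\|q\|,$$
which gives $\|p\|\le8\nu\|q\|$. In particular $q\ne0$.

Every entry of $Fq=z-Vp$ is at least $-8\nu^2\|q\|$. Since $\|q\|\le m^{12}\|J^\top q\|$, every entry of $JSx$ is at least $-8m^{18}\gamma^{1/3}\ge-m^{-13}$. The definition of $J$ and the bound $\|Sx\|\le1$ now give
$$\sum_{j\ge2}|(Sx)_j|\le m^{-11}+2m\cdot m^{-13}\le m^{-10}.\qquad∎$$

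### A.5 The Hidden System Needs Many Measurements

**Lemma 7.** *Suppose an adaptive algorithm observes at most $N-2$ linear functionals of $S$ and outputs a unit vector $x$. Then*
$$\Pr\big[\lambda_{\min}(S)\ge m^{-4},\ \|\Pi Sx\|\le m^{-10}\big]\le2/m.$$

**Proof.** Fix the algorithm's randomness, and also reveal $b=(Sx)_1$. Omit dependent measurements and add further ones, so that there are exactly $N-1$, linearly independent modulo the trace.

Each functional is determined by the earlier answers. By induction, the conditional law of $S$ is uniform on the corresponding slice of $\Delta$. The final slice is a chord of Frobenius length at most $\sqrt2$, and its endpoints are singular matrices.

On the event in the lemma, $|b|\ge m^{-4}/2$. Call the chord *good* if $|b|\ge m^{-4}/2$ and at least a $1/m$ fraction of its points $S'$ satisfy $\|\Pi S'x\|\le m^{-10}$. The other chords contribute at most $1/m$ to the probability.

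The map $S'\mapsto\Pi S'x$ is affine, so $\|\Pi S'x\|\le2m^{-9}$ everywhere on a good chord. Put $t=m^{-9}$. The points within Frobenius distance $t$ of an endpoint form at least a $t/\sqrt2$ fraction of the chord. At such a point $\lambda_{\min}(S')\le t$, and a corresponding unit eigenvector $u$ satisfies
$$|u_1b|\le|u^\top S'x|+\|\Pi S'x\|\le3m^{-9}.$$
Thus $|u_1|\le6m^{-5}$.

Under the prior, orthogonal invariance makes this eigenvector uniform up to sign and independent of the eigenvalues. A uniform unit vector has $\Pr[|u_1|\le a]\le a\sqrt m$. With (4), we obtain
$$\Pr[\text{good chord}]\cdot\frac t{\sqrt2}\le Nmt\cdot6m^{-5}\sqrt m.$$
Hence $\Pr[\text{good chord}]\le6\sqrt2\,m^{-3/2}\le1/m$. ∎

### A.6 Each Measurement Costs Many Bits

A *row test* asks whether $\langle K_l,\alpha\rangle>\theta$, where $K_l$ is a row of $K$, and $\alpha$ and $\theta$ are arbitrary.

**Lemma 8.** *Consider a decision tree of row tests with depth at most $D=n^4\log\frac1\gamma$ and at most $\gamma^{-n^2/400}$ reachable leaves. Suppose each leaf outputs a vector $\alpha$. The probability that the draw is regular and $K\alpha>0$ is at most $3/m$.*

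**Proof.** *Simulation.* We simulate the tree with full knowledge of $U,V$ and with linear measurements of $S$. Let $K^0$ be $K$ with $F$ replaced by zero. Then $\|K_l-K_l^0\|\le2\gamma$.

For each row, keep a subspace $Y_l$, initially zero, on which $\langle K_l,\cdot\rangle$ is known exactly. At a test $(l,\alpha,\theta)$, let $\alpha'$ be the projection of $\alpha$ onto $Y_l$, and let $d=\|\alpha-\alpha'\|$. The known number
$$\langle K_l,\alpha'\rangle+\langle K^0_l,\alpha-\alpha'\rangle$$
is within $2\gamma d$ of $\langle K_l,\alpha\rangle$. If $d=0$, or if this number is more than $2\gamma d$ from $\theta$, the answer is determined.

Otherwise, measure $\langle K_l,\alpha\rangle$, which is affine in $S$, and add $\alpha$ to $Y_l$. The simulation is exact, and every measured test satisfies
$$d>0,\qquad|\langle K_l,\alpha\rangle-\theta|\le4\gamma d.\tag{6}$$

*Few tests are measured.* Condition on $S$, and put $k=N-1\ge n^2/8$. Fix a leaf and $k$ tests on its path. For each chosen test, let $d$ be the distance of its vector from the span of the earlier chosen vectors in the same row. These tests and distances are deterministic. We bound the probability that all the chosen tests satisfy (6).

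Up to constants, each row of $K$ consists of independent pairs $(U_{ij}\pm2V_{ij},-U_{ij})$. Each pair has covariance
$$\sigma^2\begin{pmatrix}5&-1\\-1&1\end{pmatrix}\succeq\frac{\sigma^2}2I.$$
Given the earlier chosen values in its row, $\langle K_l,\alpha\rangle$ is therefore Gaussian with variance at least $\sigma^2d^2/2$. It satisfies (6) with probability at most $8\gamma/(\sqrt\pi\sigma)\le5\gamma^{1/3}$. If row $l$ has $k_l$ chosen tests, the event $E_l$ that they all satisfy (6) has probability at most $(5\gamma^{1/3})^{k_l}$.

We now use Finner's (1992) inequality. If events $E_l$ are determined by independent variables, and each variable affects at most four events, then $\Pr[\bigcap_lE_l]\le\prod_l\Pr[E_l]^{1/4}$. Each pair $(U_{ij},V_{ij})$ appears in at most four rows. So all $k$ tests satisfy (6) with probability at most $(5\gamma^{1/3})^{k/4}$.

If the simulator makes $k$ or more measurements, its first $k$ measured tests form such a choice. Our assumptions give $5^{1/4}D\le\gamma^{-1/24}$. By a union bound, this event has probability at most
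$$\gamma^{-n^2/400}D^k(5\gamma^{1/3})^{k/4}\le\gamma^{k/24-n^2/400}\le1/m.$$

*Conclusion.* Abort the simulator if it needs more than $N-2$ measurements. Otherwise convert the tree's output to $x$ as in Lemma 6. Choose $x$ arbitrarily after an abort or if $q=0$. Lemmas 6 and 7 bound the probability of a regular success without an abort by $2/m$. ∎

### A.7 The Lower Bound

**Proof of Theorem 2.** Draw $K$ as in Section A.4. For a regular draw, Lemma 5 gives an admissible linear map $\mathcal G(e_l)=a_l$. By averaging, we can fix the teacher's randomness so that a regular success has probability at least $(1-2/m)/2>3/m$.

After each lesson, also tell the teacher whether the learner updated. The teacher then knows the coefficients in $w=\sum_l\alpha_la_l$. A query on item $l$ is the row test $\langle K_l,\alpha\rangle>0$. A lesson with label $y$ causes an update exactly when $\langle K_l,-y\alpha\rangle>-2$, which is also a row test. For a rescaled example, only the threshold changes.

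The interaction is thus a decision tree of row tests, and success means that its final $\alpha$ satisfies $K\alpha>0$. We stop any branch that would exceed the budgets, so the tree is defined for every symmetric $K$.

*Total complexity.* The tree has depth at most $T+Q$ and at most $2^{T+Q}$ leaves. If $T+Q<cs^2\log\frac1\gamma$ for a small enough $c$, this contradicts Lemma 8.

*Teaching complexity.* Reveal all $n$ predictions after every lesson, which makes further queries unnecessary. The depth is now at most $(n+1)T$. By padding with idle steps, assume that there are exactly $T\ge n$ lessons.

Fix the sequence $i_1,\dots,i_T$ of items taught, and let $b_t$ be the coefficient added at lesson $t$. All predictions are determined by the signs of the $nT$ quadratic polynomials
$$\sum_{t'\le t}b_{t'}K_{l,i_{t'}},\qquad l\le n,\quad t\le T,$$
in the $d_0=T+n(n+1)/2$ variables $(b,K)$.

A list of $M\ge d_0$ quadratic polynomials in $d_0$ variables has at most $(16eM/d_0)^{d_0}$ sign patterns, zeros included (Warren, 1968; Goldberg & Jerrum, 1995). Here $M=nT$, so there are at most $(44n)^{T+n^2}$ patterns. There are also $n^T$ item sequences and $2^T$ sequences of update bits. Therefore
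$$\log(\text{number of reachable leaves})\le(2T+n^2)\log(44n).$$

Suppose that $T<cs^2\log\frac1\gamma/\log s$. Since $\log\frac1\gamma\ge C\log s$, the right side is at most $\frac{n^2}{400}\log\frac1\gamma$ for small enough $c$ and large enough $C$. The depth is at most $n^4\log\frac1\gamma$. This again contradicts Lemma 8. ∎
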